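\documentclass[10pt,letterpaper,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Comp}{\operatorname{Comp}_{n,\delta}}
\newcommand{\B}{\mathcal B^\circ}
\newcommand{\E}{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{assumption*}{Assumption}

\title{PAC--Bayes Bounds on Quotient Parameter Spaces:\\ A Proof from a Single Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model with parameter symmetries encodes each predictor in many ways. Aladrah and Anselmi showed that merging these encodings keeps both Gibbs risks fixed and lowers the KL term of a PAC--Bayes certificate by exactly the average divergence within orbits. We give a short, complete proof of their theorem. Computing one probability in two ways shows that the density of the posterior also describes the quotient and the orbits. The product rule for \(t\log t\) then gives the exact reduction.

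The proof does not invoke the chain rule for relative entropy, the data-processing inequality, a variational formula, or a Radon--Nikodym theorem for kernels. It covers infinite divergences and arbitrary measurable quotients without additional steps. The underlying identity is classical, and our contribution is a shorter route to it.
\end{abstract}

\section{Introduction}
In an overparameterized model, a predictor rarely determines its parameters. For example, \(f_{a,c}(x)=acx\) is unchanged when \(a\) is multiplied and \(c\) is divided by the same nonzero number. No risk can detect this operation. A PAC--Bayesian certificate can detect it, because its complexity term \(\KL(Q\Vert P)\) compares a posterior \(Q\) and a prior \(P\) as distributions of parameters.

The main theorem of Aladrah and Anselmi~\cite[Theorem~1]{aa} measures this excess. When each symmetry orbit is replaced by a point, the risks stay the same and the divergence drops by the posterior average of the conditional divergences on the orbits. The PAC--Bayes inequality is a hypothesis of that theorem, and the claim about risks is a change of variables. All the work therefore lies in the formula for the divergence.

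The usual proof writes \(dQ/dP\) as a marginal density times a conditional density, takes logarithms, and integrates against \(Q\). To be complete, it must establish the factorization, show that the conditional divergence is measurable, and justify splitting an integral whose terms are unbounded in both directions.

We replace these three tasks by one double count and one scalar identity. The point is to integrate against the prior throughout. Every integrand is then at least \(-1\), and the conditional divergence appears in a formula that displays its measurability. The resulting argument is given in full in Appendix~\ref{app:proofs} and uses no result of~\cite{aa}.

\subsection{Related Work}
That a measurable map cannot increase the divergence goes back to Kullback and Leibler~\cite{kl}. The exact formula is the chain rule for relative entropy. Lyle et al.~\cite{lyle} applied the chain rule to tighten PAC--Bayes bounds under symmetry, and Beck and Ochs~\cite{beck} extended their analysis to non-compact groups. Honavar et al.~\cite{honavar} give the decomposition for general behavior maps between standard Borel spaces. The proof in~\cite{aa} takes the usual route, stating conditional absolute continuity and the factorization without deriving them.

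L\'eonard~\cite[Theorem~2.4]{leonard} gives a detailed proof on Polish spaces, which also allows unbounded reference measures. It uses a separate factorization theorem, and obtains measurability from a variational formula and lower semicontinuity. The formalization described by Degenne~\cite{degenne} obtains measurability from a Radon--Nikodym theorem for kernels. Degenne also records a variant that avoids this issue by not writing the remainder as an average of conditional divergences. The theorem considered here requires that average.

The closest argument is that of Vigneaux~\cite{vigneaux}, who derives the chain rule from the behavior of disintegrations under a change of density, as described by Chang and Pollard~\cite{cp}. Our Proposition~\ref{prop:density} is a form of that classical Bayes formula. The scalar step in Proposition~\ref{prop:entropy} is also standard: it is the homogeneity of the functional \(\E[r\log r]-\E[r]\log\E[r]\), familiar from logarithmic Sobolev inequalities~\cite{chafai}. We claim neither ingredient as new, and we prove both. Section~\ref{sec:comparison} states what their combination saves.

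\section{PAC--Bayesian bound from a single density}
We work in the setting of~\cite{aa}. A group \(\mathcal G\) acts on a standard Borel parameter space \(\B\). The orbit space \(U=\B/\mathcal G\) carries a \(\sigma\)-algebra for which the quotient map \(\phi:\B\to U\) is measurable. Unlike~\cite{aa}, we do not require \(U\) to be standard Borel.

Fix a measurable loss \(\ell\) with values in \([0,1]\) and a sample \(S=((X_i,Y_i))_{i\le n}\sim\mathcal D^n\). The risks of a predictor \(f\) are
\begin{align*}
R(f)&:=\E_{(X,Y)\sim\mathcal D}\,\ell(f(X),Y),\\
\widehat R_S(f)&:=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).
\end{align*}

\begin{assumption*}[Parameter-space symmetry]
The predictor with parameter \(b\) is \(f_b=f_{\phi(b)}\), where \((u,x)\mapsto f_u(x)\) is measurable.
\end{assumption*}

As in~\cite{aa}, a PAC--Bayes inequality is given. That is, \(\Comp\) is a nondecreasing function such that, for a sample-independent prior \(\pi\) and a posterior \(\rho\) on the hypothesis space,
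\begin{equation}
\E_\rho R\le\E_\rho\widehat R_S+\Comp\bigl(\KL(\rho\Vert\pi)\bigr)
\label{eq:pb}
\end{equation}
with probability at least \(1-\delta\). The right side is the \emph{certificate}. McAllester's bound~\cite{mcallester} is one such inequality.

Put \(\eta(t):=t\log t\), with \(\eta(0)=0\). For \(s,t\ge0\),
\begin{equation}
\eta(t)\ge t-1,
\qquad
\eta(ts)=s\,\eta(t)+t\,\eta(s).
\label{eq:eta}
\end{equation}
Write \(s\nu\) for the measure with density \(s\) with respect to \(\nu\). For probability measures, \(\KL(\mu\Vert\nu)\) is \(\int\eta(s)\,d\nu\) if \(\mu=s\nu\), and is \(\infty\) if there is no such density. It is nonnegative by the inequality in~\eqref{eq:eta}. We use the convention \(0\cdot\infty=0\).

Let \(Q\ll P\) be probability measures on \(\B\), with pushforwards \(\bar Q:=\phi_\#Q\) and \(\bar P:=\phi_\#P\). These four measures are written \(Q^b,P^b,Q^u,P^u\) in~\cite{aa}. Let \(P_u\) and \(Q_u\) be any regular conditional distributions given \(\phi=u\). By definition, \(u\mapsto P_u\) is a probability kernel with
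\begin{equation}
\int_{\phi^{-1}A}g\,dP=\int_A\Bigl(\int g\,dP_u\Bigr)\bar P(du)
\label{eq:cond}
\end{equation}
for measurable \(A\subseteq U\) and measurable \(g\) bounded below, and likewise for \(Q\). Such kernels exist whenever \(\B\) is standard Borel, for any measurable space \(U\)~\cite[Theorem~6.3]{kallenberg}. Their existence is already needed to define the quantity in the theorem,
\begin{equation}
\Delta_\phi:=\int_U\KL(Q_u\Vert P_u)\,\bar Q(du).
\label{eq:gap}
\end{equation}

Choose a density \(r:\B\to[0,\infty)\) with \(Q=rP\), and let
\[
h(u):=\int r\,dP_u .
\]
The first proposition says that no other density has to be chosen.

\begin{proposition}
\label{prop:density}
We have \(\bar Q=h\bar P\). Moreover, for all \(u\) outside a measurable \(\bar P\)-null set \(N\), the number \(h(u)\) is finite and
\begin{equation}
rP_u=h(u)\,Q_u .
\label{eq:bayes}
\end{equation}
\end{proposition}

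The product rule for \(\eta\) turns this into a decomposition for each \(u\), which can then be averaged under the prior.

\begin{proposition}
\label{prop:entropy}
For \(u\notin N\),
\begin{equation}
\int\eta(r)\,dP_u=\eta(h(u))+h(u)\KL(Q_u\Vert P_u).
\label{eq:orbit}
\end{equation}
Consequently \(\Delta_\phi\) is well defined in \([0,\infty]\), and
\begin{equation}
\KL(Q\Vert P)=\KL(\bar Q\Vert\bar P)+\Delta_\phi .
\label{eq:chain}
\end{equation}
\end{proposition}

A change of variables now gives the whole theorem.

\begin{theorem}[{\cite[Theorem~1]{aa}}]
\label{thm:main}
Assume parameter-space symmetry. Let the prior \(P\) be independent of \(S\), and let the posterior satisfy \(Q\ll P\). Then, with probability at least \(1-\delta\),
\begin{equation}
\begin{split}
\E_{u\sim\bar Q}R(f_u)\le{}&\E_{u\sim\bar Q}\widehat R_S(f_u)\\
&+\Comp\bigl(\KL(\bar Q\Vert\bar P)\bigr).
\end{split}
\label{eq:main}
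\end{equation}
For every sample, Eq.~\eqref{eq:chain} holds and
\begin{equation}
\begin{split}
\E_{u\sim\bar Q}R(f_u)&=\E_{b\sim Q}R(f_b),\\
\E_{u\sim\bar Q}\widehat R_S(f_u)&=\E_{b\sim Q}\widehat R_S(f_b).
\end{split}
\label{eq:risks}
\end{equation}
In particular, the certificate of \((\bar Q,\bar P)\) is at most that of \((Q,P)\).
\end{theorem}

In~\cite{aa}, Eq.~\eqref{eq:chain} is written as \(\KL(\bar Q\Vert\bar P)=\KL(Q\Vert P)-\Delta_\phi\). The two forms are equivalent when \(\Delta_\phi<\infty\). Otherwise the difference reads \(\infty-\infty\), while the additive form remains true.

\section{Comparison with earlier proofs}
\label{sec:comparison}
Three steps of the usual route are removed.

First, no conditional posterior is constructed. One normally divides \(rP_u\) by its mass, checks that the result disintegrates \(Q\), and appeals to uniqueness. Here one equation compares \(rP_u\) directly with the given \(Q_u\), and its special case is the formula for \(\bar Q\). We never need \(P_u\) to be concentrated on \(\phi^{-1}\{u\}\), which is why \(U\) can be arbitrary.

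Second, no measurability theorem is needed for the conditional divergence. Eq.~\eqref{eq:orbit} expresses it through the integrals of two fixed functions, \(r\) and \(\eta(r)\), against the kernel \(P_u\).

Third, there are no negative parts to estimate. Each term of~\eqref{eq:orbit} is at least \(-1\), so the same integration handles finite and infinite divergences.

These savings are substantial in comparison with~\cite{leonard}. They are more modest in comparison with~\cite{cp,vigneaux}, whose change-of-density idea we share.

The one place where the proof uses a property of \(\B\) is the choice of a countable generating algebra. Some such hypothesis is necessary, as a standard example shows (compare~\cite[Section~33]{billingsley}). Give \([0,1]\) the \(\sigma\)-algebra of countable and co-countable sets. Let \(\phi\) be the identity, and let \(P=Q\) be the probability measure that vanishes on countable sets. Since \(P(A\cap C)=P(A)P(C)\), both \(P_u=\delta_u\) and \(Q_u=P\) satisfy~\eqref{eq:cond}. For this choice \(\Delta_\phi=\infty\), although the other two terms of~\eqref{eq:chain} vanish.

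\subsection{Case study: Hadamard parametrization}
To illustrate \(r\) and \(h\), take \(\B=(\mathbb R^\times)^2\), \(\phi(a,c)=ac\), and the standard Gaussian prior \(P\). For \(\lambda>0\), let \(Q\) be the law of \((\lambda a,c/\lambda)\) under \(P\) conditioned on \(ac>0\). Then
\[
r(a,c)=2\cdot\mathbf 1_{\{ac>0\}}\,
e^{\frac12(1-\lambda^{-2})a^2+\frac12(1-\lambda^2)c^2}.
\]
Rescaling preserves the product, so \(h=2\cdot\mathbf 1_{(0,\infty)}\) almost everywhere and \(\KL(\bar Q\Vert\bar P)=\log2\). For \(u<0\) the measure \(Q_u\) is arbitrary, and~\eqref{eq:bayes} reads \(0=0\). Since \(\E_Qa^2=\lambda^2\) and \(\E_Qc^2=\lambda^{-2}\),
\[
\KL(Q\Vert P)=\log2+\tfrac12(\lambda-\lambda^{-1})^2 .
\]
The quotient certificate pays only for the sign of the predictor. The second term, which can be arbitrarily large, is \(\Delta_\phi\).

\section{Conclusion}
The quotient PAC--Bayes theorem follows from the identity \(rP_u=h(u)Q_u\) and the product rule for \(t\log t\). Integrating against the prior lets one calculation deliver the exact gap, its measurability, and the case of infinite divergence. The group plays no role in the argument, which applies to any measurable map through which the predictor factors measurably.

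\appendix
\section{Proofs}
\label{app:proofs}
We prove the three statements in turn, starting from~\eqref{eq:eta} and~\eqref{eq:cond}.

\subsection{Proposition~\ref{prop:density}}
For measurable \(A\subseteq U\) and \(C\subseteq\B\), compute \(Q(C\cap\phi^{-1}A)\) twice. Use~\eqref{eq:cond} for \(P\) with \(g=r\mathbf 1_C\), and for \(Q\) with \(g=\mathbf 1_C\):
\[
\int_A(rP_u)(C)\,\bar P(du)=\int_AQ_u(C)\,\bar Q(du).
\]
The case \(C=\B\) says that \(\bar Q=h\bar P\), so \(h\) is finite \(\bar P\)-almost everywhere. Substitute \(\bar Q=h\bar P\) on the right. Since \(A\) is arbitrary, each \(C\) satisfies
\[
(rP_u)(C)=h(u)\,Q_u(C)\quad\text{for \(\bar P\)-almost every }u.
\]
Let \(C\) range over a countable algebra generating the Borel sets of \(\B\), and let \(N\) be the union of the exceptional sets and \(\{h=\infty\}\). For \(u\notin N\), the finite measures \(rP_u\) and \(h(u)Q_u\) agree on that algebra, so they are equal.\qed

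\subsection{Proposition~\ref{prop:entropy}}
Fix \(u\notin N\) and put \(t=h(u)\). If \(t=0\), then \(r=0\) \(P_u\)-almost everywhere, and both sides of~\eqref{eq:orbit} vanish. If \(t>0\), then \(Q_u=sP_u\) with \(s=r/t\), by~\eqref{eq:bayes}. Integrating
\[
\eta(r)=s\,\eta(t)+t\,\eta(s)
\]
against \(P_u\) gives~\eqref{eq:orbit}.

Solving~\eqref{eq:orbit} for \(\KL(Q_u\Vert P_u)\) shows that this nonnegative function is measurable on \(\{h>0\}\setminus N\), a set of full \(\bar Q\)-measure. Hence \(\Delta_\phi\) is well defined.

All three terms of~\eqref{eq:orbit} are at least \(-1\), so we may integrate them separately against \(\bar P\). By~\eqref{eq:cond}, the left side gives \(\int\eta(r)\,dP=\KL(Q\Vert P)\). Since \(\bar Q=h\bar P\), the two terms on the right give \(\KL(\bar Q\Vert\bar P)\) and \(\Delta_\phi\).\qed

\subsection{Theorem~\ref{thm:main}}
Let \(F(u)\) be \(R(f_u)\) or \(\widehat R_S(f_u)\). It is bounded, and it is measurable by Tonelli's theorem. Since \(f_b=f_{\phi(b)}\), the change of variables \(\int F\,d\bar Q=\int F\circ\phi\,dQ\) is~\eqref{eq:risks}.

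The prior \(\bar P\) is determined by \(P\) and \(\phi\), so it is independent of \(S\). Thus~\eqref{eq:main} is the given inequality~\eqref{eq:pb} with \(\pi=\bar P\) and \(\rho=\bar Q\).

Finally, Proposition~\ref{prop:entropy} gives~\eqref{eq:chain} for every sample, and hence \(\KL(\bar Q\Vert\bar P)\le\KL(Q\Vert P)\). The two certificates have the same empirical term by~\eqref{eq:risks}. They are nondecreasing in the divergence, so the quotient certificate is at most the original one.\qed

\end{document}
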